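\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\ve}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\var}{{\rm var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{The Bayesian cost of ignorability in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear model with normal errors and centred normal covariates, where the ratio of the number of covariates $p$ to the sample size $n$ tends to a constant $c>1$. The coefficient vector has norm at most one, the residual variance lies in $[1/2,2]$, and the eigenvalues of the covariance matrix of the covariates lie in $[1/\kappa,1]$ for a fixed $\kappa>1$. A Bayesian whose prior makes this matrix independent of the regression parameters obeys the conditionality principle. It is shown that no such prior on this parameter space has a uniformly consistent posterior for the residual variance. More generally, take any prior, proper or not, that does not depend on the covariance matrix. At some parameter value, the expected posterior probability that the variance is within $\eta$ of the truth, while the mean square of the fitted values stays below a fixed bound, is $O(\eta+1/n)$. The cause is not a lack of information: uniformly consistent estimators exist that use the likelihood function alone, and some prior that links the coefficients to the covariance matrix has a uniformly consistent posterior. The bound also covers randomized priors, and for that class it fails whenever $c\le 1$.
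\end{abstract}

\section{Introduction}

In the linear model $Y=X\beta+\ve$ with random covariates, the distribution of the $n\times p$ matrix $X$ involves neither $\beta$ nor the residual variance $\sigma^2$. The conditionality principle therefore instructs the statistician to treat $X$ as fixed and to disregard its marginal distribution. \citet{Azriel} calls the second instruction ignorability, and questions it when $p\ge n$. He shows that $\sigma^2$ has no consistent estimator if $X$ is fixed and $\beta$ is unrestricted. Yet the estimator of \citet{Dicker}, which is designed for standard normal covariates, has a small conditional error for most such $X$ when $\beta$ is bounded.

How far can this case against ignorability be taken? For frequentist consistency there is a limit. Suppose that the covariates are $N(0,\Sigma)$ with $\Sigma$ unknown but well conditioned, that $\beta$ is bounded and that $p/n$ is bounded. \citet{Kong} construct a consistent estimator of $\sigma^2$ that needs only bounds on the eigenvalues of $\Sigma$. In this model, then, no minimax lower bound can show that consistency requires knowing $\Sigma$.

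For a Bayesian, ignorability has an exact meaning. If $\Sigma$ and $(\beta,\sigma^2)$ are independent a priori, the marginal distribution of $X$ cancels from the posterior of $(\beta,\sigma^2)$, and unlabeled observations have no effect on it. This is the Bayesian form of the distinctness condition of \citet{Rubin}, and it is implicit whenever a prior for a regression is written down without reference to the covariates. One might expect a sufficiently flexible prior of this kind to match the estimator of Kong and Valiant. The present work shows that this is impossible when $p/n\to c>1$, however close to one the bound $\kappa>1$ on the condition number may be. The conclusion holds for every prior on the bounded parameter space, for every mixture of centred normal priors, and for every proper prior that gives at least exponentially small mass to a fixed compact range of $\|\beta\|$ and $\sigma^2$. It follows from one inequality, valid for all priors, about the part of the posterior on which the fitted values are bounded. Consistency is restored if the prior may link $\beta$ to $\Sigma$.

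The closest earlier results are of two kinds. \citet{Robins} prove that, in a semi-parametric sampling model, procedures that ignore the selection probabilities are not uniformly consistent. This includes Bayes procedures with independent priors. As \citet[Section 2.1]{Ritov} explain, in that model no estimator at all is uniformly consistent once the selection probabilities are withheld. Like Azriel's negative result, it is thus a bound on the available information. The same is true of the lower bounds of \citet{Verzelen} and \citet{Kong} for unknown, well-conditioned $\Sigma$, which need $p$ to be of larger order than $n$. Results of the second kind concern priors of a given form. \citet{Finocchio} show that the posterior of the variance is inconsistent in a sequence model of the Neyman--Scott type whenever the means are given a proper independent and identically distributed prior; there a hierarchical prior removes the difficulty. \citet{Moran} describe the underestimation of $\sigma^2$ by conjugate priors. \citet{Linero} computes the bias that prior independence causes in a treatment effect under a ridge prior, with $p$ proportional to $n$. The result below is not an information bound, it is not tied to a form of prior, and it cannot be avoided by adding a hierarchy.

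\section{Preliminaries}

The observations $(y_1,x_1),\ldots,(y_n,x_n)$ are independent, with
\begin{equation}\label{eq:model}
x_i\sim N(0,\Sigma),\qquad y_i\mid x_i\sim N(\beta^Tx_i,\sigma^2).
\end{equation}
Write $Y=(y_1,\ldots,y_n)^T$, let $X$ have rows $x_i^T$, and let $p=p_n$ satisfy $p/n\to c\in(0,\infty)$. The norm $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. For a fixed $\kappa>1$, the parameter space is
\[
\Theta_n=\left\{\theta=(\Sigma,\beta,\sigma^2):\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \|\beta\|\le1,\ 1/2\le\sigma^2\le2\right\}.
\]

To separate true values from values drawn from a posterior, the latter are denoted by $(b,v)$. An \emph{ignorable prior} is a measure $\pi$ on $\mathbb{R}^p\times(0,\infty)$ for which
\begin{equation}\label{eq:post}
\Pi(db,dv\mid X,Y)\ \propto\ v^{-n/2}\exp\left(-\frac{\|Y-Xb\|^2}{2v}\right)\pi(db,dv)
\end{equation}
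is almost surely a probability measure. The prior may be improper and may change with $n$. It may also depend, measurably, on the row space of $X$ and on an auxiliary random variable that is independent of the data and has a law free of $\theta$. Expectations include this randomization. The prior may not depend on $\theta$, or on the data in any other way. In particular, every prior on $\Theta_n$ under which $\Sigma$ is independent of $(\beta,\sigma^2)$ leads to \eqref{eq:post}, whatever the number of additional unlabeled observations.

A sequence of posteriors is called \emph{consistent} if, for every $\eta>0$,
\[
\inf_{\theta\in\Theta_n}\E_\theta\,\Pi(|v-\sigma^2|\le\eta\mid X,Y)\to1 .
\]
Thus consistency is always meant uniformly or, equivalently, along every sequence $\theta_n\in\Theta_n$.

\section{The posterior under an ignorable prior}

The main result bounds the posterior mass near the true variance.

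\begin{theorem}\label{thm}
Consider model \eqref{eq:model} with $c>1$ and $\kappa>1$, and let $M>0$. There exist a constant $C=C(c,\kappa,M)$, an integer $n_0$ and probability measures $Q_n$ on $\Theta_n$ such that, for all $n\ge n_0$, all $\eta\in(0,1/4]$ and every ignorable prior,
\begin{equation}\label{eq:main}
\int\E_\theta\,\Pi\left(|v-\sigma^2|\le\eta,\ \|Xb\|^2\le Mn\mid X,Y\right)dQ_n(\theta)\le C\left(\eta+\frac1n\right).
\end{equation}
Under $Q_n$, the rank of $I-\Sigma$ is bounded by a constant that depends only on $c$, $\kappa$ and $M$.
\end{theorem}

The same $Q_n$ serves for all priors. Since $\E_\theta\|Y\|^2\le3n$, a large $M$ excludes only coefficients that fit the data far worse than $b=0$ does. For the following priors the restriction can be removed.

\begin{corollary}\label{cor}
Let $c>1$, $\kappa>1$ and $L\ge1$. Consider the ignorable priors that satisfy at least one of the following conditions:
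\begin{enumerate}
\item[(i)] $\pi$ is supported on $\{\|b\|\le L\}$;
\item[(ii)] $\pi$ is a mixture of centred normal distributions, that is, $b\mid(\Omega,v)\sim N(0,\Omega)$, with an arbitrary and possibly improper prior on the positive semi-definite matrix $\Omega$ and on $v$;
\item[(iii)] $\pi$ is a probability measure and $\pi(\|b\|\le L,\ 1/L\le v\le L)\ge e^{-Ln}$.
\end{enumerate}
For every $\xi>0$ there is an $\eta>0$ such that, for all large $n$ and each of these priors,
\[
\inf_{\theta\in\Theta_n}\E_\theta\,\Pi(|v-\sigma^2|\le\eta\mid X,Y)<\xi .
\]
In particular, no sequence of priors on $\Theta_n$ under which $\Sigma$ is independent of $(\beta,\sigma^2)$ has a consistent posterior.
\end{corollary}

Condition (ii) covers the ridge, Bayesian lasso, horseshoe and normal spike-and-slab priors, with any hyperpriors, whether or not they are scaled by $v$. The corollary also limits interval estimation. At the unfavourable $\theta$, a credible set of posterior probability at least $1/2$ both covers $\sigma^2$ and has diameter at most $\eta$ with probability less than $2\xi$.

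The idea behind the theorem can be described informally as follows. Let $u$ be a unit vector along which $\Sigma$ differs from the identity, and let $b$ be a posterior draw. For independent $z_i\sim N(0,t)$, replace
\[
x_i\ \text{ by }\ x_i+z_iu,\qquad y_i\ \text{ by }\ y_i+z_iu^Tb .
\]
The residuals of $b$ do not change. If $b$ is regarded as fixed, the new data again follow a normal linear model, whose residual variance is larger by $t(u^Tb-u^T\beta)^2$ to first order. Two facts are then needed. First, posterior draws agree on the value of $u^Tb$ to within $O(n^{-1/2})$, so the posterior hardly reacts to the perturbation. Second, when $c>1$, no estimator with bounded fitted values can satisfy $u^Tb\approx u^T\beta$ for all of several suitably chosen directions $u$. The true variance therefore moves, and a concentrated posterior cannot follow it. Section \ref{sec:proofs} makes this precise by integration by parts.

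\section{Priors with a consistent posterior}

The next result shows that prior independence is the source of the failure. Part (a) is essentially due to \citet{Kong}. Part (b) applies the classical argument of least favourable priors; see \citet[Section 7]{Ritov} for a related construction.

\begin{proposition}\label{prop1}
Let $c\in(0,\infty)$ and $\kappa>1$. There is a sequence $\delta_n\to0$ with the following properties.
\begin{enumerate}
\item[(a)] Some function $\hat\sigma^2$ of $(X^TX,X^TY,\|Y\|^2)$ satisfies $\sup_{\Theta_n}\E_\theta|\hat\sigma^2-\sigma^2|\le\delta_n$.
\item[(b)] Every non-empty closed set $\Theta'\subseteq\Theta_n$ carries a proper prior whose posterior under model \eqref{eq:model} satisfies
\[
\sup_{\theta\in\Theta'}\E_\theta\,\Pi(|v-\sigma^2|>\eta\mid X,Y)\le(2\delta_n/\eta)^{1/2}\qquad(\eta>0).
\]
\end{enumerate}
\end{proposition}

The statistic in (a) can be read off the likelihood function in \eqref{eq:post}, so the estimator uses nothing that an ignorable posterior lacks. Taking $\Theta'=\Theta_n$ in (b) gives a consistent posterior when $\Sigma$ is unknown. Fixing $\Sigma$ in $\Theta'$ shows that each marginal distribution of the covariates has a suitable prior for $(\beta,\sigma^2)$. By Corollary \ref{cor}, when $c>1$ no prior on the range of $(\beta,\sigma^2)$ suits all of them.

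The condition $c>1$ in Theorem \ref{thm} cannot be weakened.

\begin{proposition}\label{prop2}
If $c\le1$, there is a sequence of randomized, improper, ignorable priors with a consistent posterior. For these priors and $M=12$, the left-hand side of \eqref{eq:main} has lower limit at least $1/2$, for every $\eta\in(0,1/4]$ and every choice of $Q_n$.
\end{proposition}

\section{Discussion}

\citet{Azriel} argues that the marginal distribution of the covariates is useful although they are ancillary. For a Bayesian working on $\Theta_n$ with $c>1$ who wants a consistent posterior for $\sigma^2$, it is indispensable: the prior of the regression parameters has to depend on it. No smoothness class or missing-data mechanism is involved. The model is a correctly specified normal linear model, and the unfavourable covariance matrices are small, finite-rank perturbations of the identity.

The results have limits. The constant in Theorem \ref{thm} comes from a compactness argument, so no numerical value is given for the error $\eta$ in Corollary \ref{cor}. Nothing is proved about posteriors whose fitted values diverge, or about priors tuned to features of the data other than the row space. The theorem concerns concentration of the posterior, and does not exclude an accurate point summary of a posterior that remains spread out. Finally, the prior in Proposition \ref{prop1} is not explicit. It would be useful to have a practical prior with the same property, and unlabeled observations are a natural input for constructing one.

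\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Theorem \ref{thm}}

Three ingredients are borrowed. Finite-rank perturbations of the identity that are aligned with $\beta$ are used in the lower bound of \citet{Verzelen}. Integrating by parts against a smooth density on the parameters is the device behind the van Trees inequality \citep{Gill}. Comparing two independent posterior draws, and bounding a posterior variance by averaging over an external field as in \eqref{eq:tau} below, are standard in the theory of spin glasses \citep{Talagrand}.

Throughout, $n$ is large, and $C$ denotes constants that depend only on $c$, $\kappa$ and $M$.

\paragraph{Step 1: the distribution $Q_n$.}
Put
\[
x_-=\tfrac12(\sqrt c-1)^2,\quad x_+=2(\sqrt c+1)^2,\quad R=(M/x_-)^{1/2},\quad
\lambda(s)=\frac1s\left(c-1+\frac1{1+s}\right)\quad(s>0).
\]
Let $\mathcal N$ be the set of signed measures on $[x_-,x_+]$ with total variation at most $2R\sqrt{x_+}$. No $\nu\in\mathcal N$ satisfies $\int\{x+\lambda(s)\}^{-1}d\nu(x)=s$ for all $s\in(0,\kappa-1)$. Indeed, both sides are real analytic on $(0,\infty)$, so they would agree for all $s>0$, whereas the left-hand side is bounded. The set $\mathcal N$ is weak-star compact and the integral is continuous in $\nu$. Hence there are $s_1,\ldots,s_k\in(0,\kappa-1)$ and $\xi_0>0$ such that
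\begin{equation}\label{eq:sep}
\max_{1\le j\le k}\left|\int\frac{d\nu(x)}{x+\lambda(s_j)}-s_j\right|\ge\xi_0\qquad(\nu\in\mathcal N).
\end{equation}

Index the coordinates of $\mathbb{R}^{k+1}$ by $0,\ldots,k$, with unit vectors $e_0,\ldots,e_k$. A positive definite matrix of this size can be written uniquely as
\[
\Gamma=\begin{pmatrix}\sigma^2+a^TAa&a^TA\\ Aa&A\end{pmatrix},
\]
where $A$ is $k\times k$. Let $\Gamma_0$ correspond to $A={\rm diag}\{1/(1+s_j)\}$, $\sigma^2=1$ and $a=(\alpha,\ldots,\alpha)^T$, where $\alpha=1/(2\sqrt k)$. Let $\phi$ be a smooth probability density on the symmetric matrices, supported within distance $\delta$ of $\Gamma_0$. The small number $\delta=\delta(c,\kappa,M)$ is fixed in Lemma \ref{lem:bias}. Draw $\Gamma$ from $\phi$ and, independently, a uniformly distributed $p\times p$ orthogonal matrix $O$. Define $Q_n$ as the law of
\[
\Sigma=O\begin{pmatrix}A&0\\0&I\end{pmatrix}O^T,\qquad\beta=O\begin{pmatrix}a\\0\end{pmatrix},\qquad\sigma^2 .
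\]
For small $\delta$ it is supported on $\Theta_n$.

\paragraph{Step 2: reduction to a square design.}
Write $XO=(X_1,X_2)$, where $X_1$ has $k$ columns, and let $D=(Y,X_1)$ have columns $D_0,\ldots,D_k$. Given $\Gamma$, the rows of $D$ are independent $N(0,\Gamma)$, and $X_2$ is an independent standard normal matrix. Also $\ve=Y-X_1a$, and $O$ is independent of $(\Gamma,D,X_2)$. Put
\[
G_2=X_2X_2^T,\qquad G=XX^T=G_2+X_1X_1^T .
\]
Let $V$ be a $p\times n$ matrix whose columns are an orthonormal basis of the row space of $X$, chosen as a measurable function of that space. Let $Z=XV$, so that $Xb=ZV^Tb$. Given $(\Gamma,D,X_2)$, the matrix $G^{-1/2}X$ is uniformly distributed among those with orthonormal rows. Multiplying it on the left by an orthogonal matrix preserves both its law and its row space. Therefore $Z=G^{1/2}O_1$, where $O_1$ is a uniform $n\times n$ orthogonal matrix, and $O_1$, $V$ and $(\Gamma,D,X_2)$ are independent. From now on, condition on $V$ and on the auxiliary randomization. This fixes the prior and leaves the law of $(\Gamma,D,X_2,Z)$ unchanged.

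Let $\mathcal G$ be the event that $x_-nI\preceq G_2\preceq G\preceq x_+nI$, $\|Y\|^2\le4n$ and $\|\ve\|^2\le4n$, and let
\[
\Lambda=1+\|Y\|^2/n+\|G\|/n+n\|G_2^{-1}\| .
\]
Two standard facts about a standard normal $n\times p'$ matrix with $p'\ge n+4$ are used. Its singular values lie within $\sqrt n+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{Davidson}. For $t\ge1$, the reciprocal of its smallest singular value exceeds $te\sqrt{p'}/(p'-n+1)$ with probability at most $t^{-(p'-n+1)}$ \citep[Proposition 10.4]{Halko}. It follows, uniformly in $\Gamma$, that $\pr(\mathcal G^c)\le Ce^{-n/C}$ and that each fixed moment of $\Lambda$ is bounded for large $n$. The letter $K$ denotes quantities of the form $C\Lambda^C$. Since $K\le C$ on $\mathcal G$,
\begin{equation}\label{eq:K}
\E(Kf)\le C\,\E(f)+C/n\qquad\text{whenever }0\le f\le n^CK .
\end{equation}

Cover $[1/4,3]$ by finitely many subintervals $J$ of length $W\le1$. The number $W=W(c,\kappa,M)$ is fixed in Lemma \ref{lem:close}, and until then the constants do not depend on it. On $\mathcal G$, the event in \eqref{eq:main} implies that $\|V^Tb\|\le R$ and that $v$ belongs to some $J$. Conditioning the posterior on $\{\|V^Tb\|\le R,\ v\in J\}$ can only increase the probability of a subset of that set, and sets of prior measure zero may be discarded.

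Renaming $V^Tb$ as $b$, it is therefore enough to treat a posterior $q\,d\mu$ of the following form. The measure $\mu$ is an arbitrary non-zero finite measure on $\{b\in\mathbb{R}^n:\|b\|\le R\}\times J$, and
\[
q=\frac{e^{\ell}}{\int e^{\ell}d\mu},\qquad\ell=-\frac{\|r\|^2}{2v},\qquad r=Y-Zb .
\]
The factor $v^{-n/2}$ has been absorbed in $\mu$, which is finite because \eqref{eq:post} is proper. Given all the variables above, let $(b,v)$ and $(b',v')$ be independent draws from $q\,d\mu$. Quantities computed from the second draw carry a prime. The symbols $\av{\cdot}$, $\var_q$ and $\cov_q$ refer to the posterior, and $\av{\cdot}'$ averages over the second draw only. The symbols $\E$ and $\pr$ refer to all the randomness, and $\E_\Gamma$ holds $\Gamma$ fixed. It remains to prove that
\begin{equation}\label{eq:goal}
\pr(|v-\sigma^2|\le\eta)\le C(\eta+1/n).
\end{equation}

Define
\[
U=Z^{-1}X_1=(u_1,\ldots,u_k),\qquad\hat b=Z^{-1}Y,\qquad w=U^Tb,\qquad d=U^T(b-\hat b),\qquad\tau=\frac{D^Tr}{nv}.
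\]
The vector $w$ is the counterpart of $a$ for the posterior draw. By the Woodbury identity,
\begin{equation}\label{eq:wood}
(I-U^TU)^{-1}=I+X_1^TG_2^{-1}X_1 .
\end{equation}
Hence $\|U\|\le1$ and $\|w\|\le R$. Moreover $\|r\|\le K\sqrt n$ and $\|Z^{-1}\|\le K/\sqrt n$, and the norms of $\hat b$, $d$, $\tau$ and \eqref{eq:wood} are at most $K$.

\paragraph{Step 3: posterior draws are biased.}

\begin{lemma}\label{lem:bias}
If $\delta$ is small enough, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:bias}
\pr(\|w-a\|<c_0)\le C/n .
\end{equation}
Furthermore, there is a random matrix $B$, not depending on the posterior draw, such that
\begin{equation}\label{eq:d}
d=vB\tau+\rho,\qquad\|B\|\le C,\qquad\|\rho\|\le K,\qquad\E\|\rho\|^2\le C/n .
\end{equation}
\end{lemma}

\begin{proof}
Let $m=p-k-n-1$. The Wishart density of $G_2$ is proportional to $\det(G_2)^{m/2}\exp\{-\tr(G_2)/2\}$. Substituting $G_2=G-X_1X_1^T$ and $X_1=ZU$ shows that, given $(\Gamma,Y,Z)$, the density of $U$ on $\{U^TU\prec I\}$ is proportional to
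\[
\det(I-U^TU)^{m/2}\exp\left[-\tfrac12\tr\{ZU(A^{-1}-I)U^TZ^T\}-\frac{\|Y-ZUa\|^2}{2\sigma^2}\right].
\]
Extended by zero, this density is twice continuously differentiable for $m>4$. The derivative of its logarithm when $u_j$ moves in a direction $h\in\mathbb{R}^n$ is the $j$-th coordinate of
\[
\Phi(h)=-m(I-U^TU)^{-1}U^Th-(A^{-1}-I)X_1^TZh+a\,\ve^TZh/\sigma^2 .
\]
The second derivative in that direction is at most $Kn\|h\|^2$ in absolute value. The posterior depends only on $(Y,Z)$, so $b$ is independent of $U$ given $(\Gamma,Y,Z)$. The information identity therefore yields
\begin{equation}\label{eq:score}
\E\|\Phi(h)\|^2\le Cn\qquad\text{for every }h=h(\Gamma,Y,Z,b)\text{ with }\|h\|\le K .
\end{equation}

Take first $h=b-\hat b$, so that $Zh=-r$ and $U^Th=d$. Write $\tau_*=(\tau_1,\ldots,\tau_k)^T$. Then
\[
d=\frac{nv}{m}(I-U^TU)\left\{(A^{-1}-I)\tau_*-\frac{a(\tau_0-a^T\tau_*)}{\sigma^2}\right\}-\frac1m(I-U^TU)\Phi(h).
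\]
This gives \eqref{eq:d}, because $m/n\to c-1>0$.

Next let $S=Z^TZ/n$ and $h_j=\{S+\lambda(s_j)I\}^{-1}b$. For a fixed $x\in\mathbb{R}^k$, the variable $x^TX_1^TG_2^{-1}X_1x$ is distributed, given $\Gamma$, as $x^TAx\,\chi^2_n/\chi^2_{m+2}$ with independent chi-squared variables. By polarization, \eqref{eq:wood}, \eqref{eq:score} and Chebyshev's inequality, with probability at least $1-C/n$ the event $\mathcal G$ occurs and
\[
\left\|\frac mn(I-U^TU)^{-1}-(c-1)I-A\right\|\le\delta,\qquad\max_j\|\Phi(h_j)\|\le\delta n .
\]
On this event, define $\nu$ by $\int f\,d\nu=\ve^TZf(S)b/n$. Its total variation is at most $\|Z^T\ve\|\,\|b\|/n$, so $\nu\in\mathcal N$. Since $X_1^TZ=nU^TS$ and $c-1+1/(1+s_j)=s_j\lambda(s_j)$, the $j$-th coordinate of $-\Phi(h_j)/n$ equals
\[
s_j\lambda(s_j)u_j^Th_j+s_ju_j^TSh_j-\frac{\alpha\,\ve^TZh_j}{n}+O(\delta)
=s_jw_j-\alpha\int\frac{d\nu(x)}{x+\lambda(s_j)}+O(\delta).
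\]
The implied constants do not depend on $\delta$. This coordinate is at most $\delta$ in absolute value, and $a_j=\alpha+O(\delta)$. Hence \eqref{eq:sep} gives $\alpha\xi_0\le\kappa\|w-a\|+O(\delta)$. Fix $\delta$ so small that $\|w-a\|\ge c_0=\alpha\xi_0/(2\kappa)$ follows.
\end{proof}

\paragraph{Step 4: integration by parts.}
For an $n\times(k+1)$ matrix $H=(H_0,H_1)$, partitioned like $D$, let $\partial_H$ be the derivative of a function of $(D,Z)$ when $D$ moves in the direction $H$ and $Z$ moves in the direction $H_1U^T$. Write $\partial_{il}$ when $H$ has a single entry one, at position $(i,l)$. With $(b,v)$ fixed,
\begin{equation}\label{eq:der}
\partial_Hr=H_0-H_1w,\qquad\partial_HU=Z^{-1}H_1(I-U^TU),\qquad
\partial_H\av f=\av{\partial_Hf}+\cov_q(f,\partial_H\ell).
\end{equation}
All functions $f(D,Z)$ used below are smooth, and they and their first two derivatives are bounded by polynomials of fixed degree in $\|D\|$, $\|Z\|$ and $\|Z^{-1}\|$. This justifies the interchanges of derivatives and integrals.

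\begin{lemma}\label{lem:parts}
For such a function $f$ and a symmetric matrix $\Delta$,
\begin{align}
\frac{d}{dt}\E_{\Gamma+t\Delta}(f)\Big|_{t=0}&=\frac12\sum_{i,l,l'}\Delta_{ll'}\,\E_\Gamma(\partial_{il}\partial_{il'}f),\label{eq:heat}\\
\E_\Gamma\{(D\Gamma^{-1})_{il}(D\Gamma^{-1})_{i'l'}f\}&=\E_\Gamma\{1_{i=i'}(\Gamma^{-1})_{ll'}f+\partial_{il}\partial_{i'l'}f\}.\label{eq:stein}
\end{align}
If also $|f|\le K$, then
\begin{equation}\label{eq:flow}
|\E(\partial_Hf)|\le C\qquad\text{for }H=D_le_j^T\quad(0\le j,l\le k).
\end{equation}
\end{lemma}

\begin{proof}
Fix $X_2$, let $P=G^{1/2}$, and let $\bar f(D)$ be the average of $f(D,PO_1)$ over $O_1$. When $D$ moves in a direction $H$ that does not depend on $O_1$, the derivative $\dot P$ satisfies $\dot PP+P\dot P=H_1X_1^T+X_1H_1^T$. Thus $\Omega=P^{-1}(\dot P-H_1X_1^TP^{-1})$ is skew-symmetric. Since $U^T=X_1^TP^{-1}O_1$,
\[
\dot PO_1=H_1U^T+P\Omega O_1 .
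\]
The last term contributes the derivative of $f(D,Pe^{t\Omega}O_1)$ at $t=0$. Its average is zero, because $e^{t\Omega}O_1$ has the same law as $O_1$. So the ordinary derivative of $\bar f$ in the direction $H$ is the average of $\partial_Hf$, and this can be iterated. Now \eqref{eq:heat} and \eqref{eq:stein} are the heat equation and the second-order Stein identity for the normal matrix $D$, applied to $\bar f$.

For \eqref{eq:flow}, the rows of $D+tD_le_j^T$ are again normal. Hence $\E_\Gamma(\partial_Hf)$ is the derivative of $\Gamma\mapsto\E_\Gamma(f)$ in the direction $\Gamma e_le_j^T+e_je_l^T\Gamma$. Integrate by parts against $\phi$ and use $\E_\Gamma|f|\le C$.
\end{proof}

For an $n\times(k+1)$ matrix $F$ that depends on $(D,Z,b)$, put
\[
\mathcal D(F)=\frac1q\sum_{i,l,i',l'}\partial_{il}\partial_{i'l'}(F_{il}F_{i'l'}q).
\]
Let $\iota_1,\ldots,\iota_n$ be the unit vectors of $\mathbb{R}^n$, and define
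\[
\gamma_j=w_je_0+e_j\quad(j=1,\ldots,k),\qquad N=n\,\E\|w-w'\|^2 .
\]
By \eqref{eq:der}, a move in a direction $z\gamma_j^T$ leaves $r$ unchanged. Only upper bounds on $\mathcal D$ are needed.

\begin{lemma}\label{lem:D}
Both $\sum_i\mathcal D(\iota_i\gamma_j^T)$ and $\mathcal D(r\gamma_j^T)/n$ are at most $K(1+n\av{\|w-w'\|^2}')$.
\end{lemma}

\begin{proof}
For constants $z\in\mathbb{R}^n$ and $w^\circ\in\mathbb{R}$, let $\partial$ be the derivative in the direction $z(w^\circ e_0+e_j)^T$. By \eqref{eq:der}, $\partial w_j=z^Tg$, where $g=(1-\|u_j\|^2)(Z^T)^{-1}b$ has norm at most $K/\sqrt n$. Furthermore,
\[
\partial\ell=\frac{(z^Tr)(w_j-w^\circ)}{v},\qquad
\partial^2\ell=\frac{(z^Tr)(z^Tg)-\|z\|^2(w_j-w^\circ)^2}{v},
\]
and
\[
\frac{\partial^2q}{q}=(\partial\ell-\av{\partial\ell'}')^2+\partial^2\ell-\av{\partial^2\ell'}'-\var_q(\partial\ell).
\]
Let $\mathcal H(z)$ be the value of the last expression when $w^\circ=w_j$ is substituted after differentiating. Then $\partial\ell=0$. Dropping the variance and applying Jensen's inequality gives
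\[
\mathcal H(z)\le\left\langle(w_j'-w_j)^2\left\{\frac{(z^Tr')^2}{v'^2}+\frac{\|z\|^2}{v'}\right\}\right\rangle'
+\frac{(z^Tr)(z^Tg)}{v}-\left\langle\frac{(z^Tr')(z^Tg')}{v'}\right\rangle' .
\]
So $\sum_i\mathcal H(\iota_i)$ and $\mathcal H(r)/n$ satisfy the stated bound.

It remains to account for the derivatives of $F$. The operator $\partial_{i0}=\partial/\partial y_i$ commutes with $\partial_{ij}$, and neither $w_j$ nor $g$ depends on $Y$. Therefore
\[
\sum_i\mathcal D(\iota_i\gamma_j^T)=\sum_i\mathcal H(\iota_i)+2g^T\nabla_Y\log q .
\]
For $F=r\gamma_j^T$ we have $\sum_{i,l}\partial_{il}F_{il}=nw_j-nw_j=0$. The operator $\partial_F=\sum_{i,l}F_{il}\partial_{il}$ satisfies $\partial_Fr=0$ and $\partial_FF=(r^Tg)re_0^T$. Hence
\begin{align*}
q\,\mathcal D(F)&=\sum_{i,l}\partial_{il}(q\,\partial_FF_{il})+\partial_F(\partial_Fq)\\
&=(r^Tg)\{(n+1)q+r^T\nabla_Yq\}+\{q\,\mathcal H(r)+(r^Tg)r^T\nabla_Yq\}.
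\end{align*}
Finally, $\nabla_Y\log q=\av{r'/v'}'-r/v$ has norm at most $K\sqrt n$, and $|r^Tg|\le K$. The additional terms are thus bounded by $K$ in the first case and by $Kn$ in the second.
\end{proof}

\paragraph{Step 5: two posterior draws are close.}

\begin{lemma}\label{lem:close}
If $W$ is a sufficiently small constant, then $N\le C$.
\end{lemma}

\begin{proof}
Part (a) shows that $\tau$ is concentrated under the posterior. By \eqref{eq:d} this would suffice if $v$ were fixed. Parts (b) and (c) deal with the variation of $v$, and part (d) combines the bounds.

(a) Let $\bar\tau=\av\tau$. Apply \eqref{eq:flow} to $f=\bar\tau_l$ and $H=D_le_0^T$. Here $\partial_H\ell=-n\tau_l$ and $|\partial_H\tau_l|\le K$, so $|\partial_Hf+n\var_q(\tau_l)|\le K$. Summing over $l$ gives
\begin{equation}\label{eq:tau}
n\,\E\|\tau-\bar\tau\|^2\le C .
\end{equation}
Consequently $\Xi=1+n\av{\|\tau-\bar\tau\|^2+\|\rho\|^2}$ satisfies $\E(K\Xi)\le C$, by \eqref{eq:K} and \eqref{eq:d}.

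(b) Define $\psi\in\mathbb{R}^k$ by $\psi_j=\gamma_j^T\Gamma^{-1}\tau$. With $F=r\gamma_j^T$, apply \eqref{eq:stein} to $\av{F_{il}F_{i'l'}}$ and sum over all the indices. This gives
\[
\E(nv\psi_j)^2=\E\{\|r\|^2\gamma_j^T\Gamma^{-1}\gamma_j+\mathcal D(F)\}.
\]
By Lemma \ref{lem:D} and \eqref{eq:K},
\begin{equation}\label{eq:psi}
n\,\E\|\psi\|^2\le C(1+N).
\end{equation}
If $t_0$ is the zeroth coordinate of $\Gamma^{-1}\tau$, its other coordinates form the vector $\psi-t_0w$. Multiplying by $\Gamma$ gives $\tau_*=t_0A(a-w)+A\psi$. Therefore
\begin{equation}\label{eq:cone}
\|\tau\|\le C(\|\tau_*\|+\|\psi\|)\qquad\text{when }\|w-a\|\ge c_0 .
\end{equation}

(c) Fix $1\le j,l\le k$. Put $T=T_{lj}=\tau_ld_j$, $\hat w_j=u_j^T\hat b$ and $H=D_l(\hat w_je_0+e_j)^T$. Since
\[
\partial_Hf=\partial_{D_le_j^T}f+\partial_{D_le_0^T}(\hat w_jf)-u_j^Tu_l\,f,
\]
inequality \eqref{eq:flow} implies that $|\E(\partial_Hf)|\le C$ whenever $|f|\le C$. From \eqref{eq:der},
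\begin{gather*}
\partial_H\hat b=0,\qquad\partial_Hr=-d_jD_l,\qquad\partial_H\ell=nT,\\
\partial_H\tau=\tau_l(\hat w_je_0+e_j)-\frac{d_jD^TD_l}{nv},\qquad\partial_Hd_j=(1-\|u_j\|^2)d_l .
\end{gather*}
Let $\omega=\|\bar\tau\|^2+1/n$. By \eqref{eq:d}, there is a constant $C_1$ such that
\[
\av{\|\tau\|^2+\|d\|^2}\le C_1(\|\bar\tau\|^2+\Xi/n)\le C_1\omega\,\Xi .
\]
In particular, $t=\av T/\omega$ satisfies $|t|\le2C_1$ on the event $\mathcal B=\{\|\bar\tau\|^2\ge\Xi/n\}$. Now
\[
\partial_Ht=\frac{n\var_q(T)+\av{\partial_HT}}{\omega}-\frac{2t\,\bar\tau^T\{\av{\partial_H\tau}+n\cov_q(\tau,T)\}}{\omega}.
\]
Both $|\av{\partial_HT}|$ and $|\bar\tau^T\av{\partial_H\tau}|$ are at most $K\omega\,\Xi$. By the Cauchy--Schwarz inequality,
\[
\frac{n|\bar\tau^T\cov_q(\tau,T)|}{\omega}\le\Xi^{1/2}\left\{\frac{n\var_q(T)}{\omega}\right\}^{1/2}.
\]
Hence $\partial_Ht\ge n\var_q(T)/(2\omega)-K\Xi$ when $|t|\le3C_1$. Take $f=\Psi(t)$, where $\Psi$ is smooth, $\Psi(0)=0$, $0\le\Psi'\le1$, $\Psi'=1$ on $[-2C_1,2C_1]$ and $\Psi'=0$ outside $[-3C_1,3C_1]$. It follows that
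\begin{equation}\label{eq:T}
\E\{1_{\mathcal B}\,n(T_{lj}-T_{lj}')^2/\omega\}=2\,\E\{1_{\mathcal B}\,n\var_q(T)/\omega\}\le C .
\end{equation}

(d) Let
\[
\zeta=\|\tau-\bar\tau\|+\|\tau'-\bar\tau\|+\|\rho\|+\|\rho'\|+(\Xi/n)^{1/2},
\]
so that $n\E(\zeta^2)\le C$. Since $w-w'=d-d'$ and $|v-v'|\le W$, equation \eqref{eq:d} gives
\begin{equation}\label{eq:crude}
\|w-w'\|\le C(W\|\bar\tau\|+\zeta).
\end{equation}
If $\|\bar\tau\|\le\zeta$, the right-hand side is at most $C\zeta$.

Suppose instead that $\|\bar\tau\|>\zeta$ and $\|w-a\|\ge c_0$. Then $\mathcal B$ occurs, $\omega\le2\|\bar\tau\|^2$, and the norms of $d$, $d'$ and $\psi$ are at most $C\|\bar\tau\|$. So $T_{lj}-T'_{lj}$ differs from $\bar\tau_l(w_j-w_j')$ by at most $C\zeta\|\bar\tau\|$, whence
\[
\|\bar\tau_*\|\,\|w-w'\|\le\sum_{l,j}|T_{lj}-T'_{lj}|+C\zeta\|\bar\tau\| .
\]
Also, by \eqref{eq:crude},
\[
(\|\psi\|+\zeta)\|w-w'\|\le C\|\bar\tau\|(W\|\psi\|+\zeta).
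\]
By \eqref{eq:cone}, $\|\bar\tau\|\le C(\|\bar\tau_*\|+\|\psi\|+\zeta)$. Add the last two displays and divide by $\|\bar\tau\|$ to obtain
\[
\|w-w'\|\le C\Big(\omega^{-1/2}\sum_{l,j}|T_{lj}-T'_{lj}|+\zeta+W\|\psi\|\Big).
\]

The remaining event $\{\|w-a\|<c_0\}$ contributes at most $4R^2n\cdot C/n$ to $N$, by \eqref{eq:bias}. Combining the three cases with \eqref{eq:psi} and \eqref{eq:T} yields
\[
N\le C+CW^2(1+N).
\]
Here $C$ does not depend on $W$, and $N\le4R^2n$ is finite. Choose $W$ such that $CW^2\le1/2$.
\end{proof}

\paragraph{Step 6: conclusion.}
Let $\chi$ be a smooth non-increasing function with $0\le\chi\le4\eta$ and with derivative $\dot\chi=-1$ on $[-\eta,\eta]$. Regard $\sigma^2$ as a function of $\Gamma$. It is the minimum of $x^T\Gamma x$ over vectors with $x_0=1$, and the minimum is attained at $x=(1,-a^T)^T$. Its derivative in the direction $\gamma_j\gamma_j^T$ is therefore $(w_j-a_j)^2$.

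On the space of symmetric matrices, with the trace inner product, consider the vector field
\[
\mathcal F(\Gamma)=\E_\Gamma\av{\chi(\sigma^2-v)\,\gamma_j\gamma_j^T}.
\]
The divergence of $\phi\mathcal F$ integrates to zero. The matrix $\Gamma$ enters $\phi\mathcal F$ through $\phi$, through $\sigma^2$ and through the law of $D$. Using \eqref{eq:heat} for the last of these, we get
\[
0=\int\tr(\mathcal F\,\nabla\phi)\,d\Gamma+\E\{\dot\chi(\sigma^2-v)(w_j-a_j)^2\}
+\frac12\E\Big\{\chi(\sigma^2-v)\sum_i\mathcal D(\iota_i\gamma_j^T)\Big\}.
\]
The first term is at most $C\eta$. Since $\chi\ge0$, Lemma \ref{lem:D}, \eqref{eq:K} and Lemma \ref{lem:close} bound the third term above by $C\eta(1+N)\le C\eta$. Summing over $j$ gives
\[
\E\left\{\|w-a\|^2\,1(|v-\sigma^2|\le\eta)\right\}\le C\eta .
\]
Together with \eqref{eq:bias}, this proves \eqref{eq:goal}. Summing over the intervals $J$ and adding $\pr(\mathcal G^c)$ gives \eqref{eq:main}. Under $Q_n$ the rank of $I-\Sigma$ is at most $k$. \qed

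\subsection*{Proof of Corollary \ref{cor}}

Let $\mathcal E=\{\|Xb\|^2>Mn,\ 1/4\le v\le3\}$. It is enough to find $M$ such that $\E_\theta\Pi(\mathcal E\mid X,Y)\le\xi/2$ for all large $n$, all $\theta\in\Theta_n$ and all the priors in question. Theorem \ref{thm} with this $M$ and a small $\eta$ then completes the proof. The event $\{\|X\|^2\le x_+n,\ \|Y\|^2\le4n\}$ has probability tending to one, uniformly in $\theta$.

Under (i), on this event $\mathcal E$ has posterior probability zero if $M\ge x_+L^2$.

Under (ii), given $(\Omega,v)$, the posterior of $Xb$ is $N(PY,vP)$, where $P=X\Omega X^T(X\Omega X^T+vI)^{-1}$. Since $0\preceq P\preceq I$, the conditional mean of $\|Xb\|^2$ is at most $\|Y\|^2+nv$. Markov's inequality gives $\E_\theta\Pi(\mathcal E\mid X,Y)\le6/M$.

Under (iii), on the above event the normalizing constant in \eqref{eq:post} is at least $e^{-C'n}$, where $C'$ depends only on $c$ and $L$. For $M\ge4$, the integral over $\mathcal E$ is at most $2^n\exp\{-n(\sqrt M-2)^2/6\}$. The ratio tends to zero if $M$ is large. \qed

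\subsection*{Proof of Proposition \ref{prop1}}

(a) The following is a short version of the argument of \citet{Kong}. With $h=\E(x_1y_1)=\Sigma\beta$, we have $\sigma^2=\E(y_1^2)-h^T\Sigma^{-1}h$ and $\|h\|\le1$. For a fixed $j\ge0$, split the sample into $j+2$ blocks of nearly equal size. Estimate $h^T\Sigma^jh$ by $\hat h_0^T\hat\Sigma_1\cdots\hat\Sigma_j\hat h_{j+1}$, where each factor is an empirical moment from its own block. Replace the factors by their expectations one at a time. Given the other factors, each replacement has mean zero and variance $O(1/n)$ times the product of their squared norms. These norms are independent and have bounded second moments, since $p=O(n)$. The mean squared error is thus $O(1/n)$, uniformly on $\Theta_n$.

Approximate $1/x$ uniformly on $[1/\kappa,1]$ by polynomials, letting the degree grow sufficiently slowly. This gives a uniformly consistent estimator of $\sigma^2$. Truncate it to $[1/2,2]$ and take its conditional expectation given the sufficient statistic $(X^TX,X^TY,\|Y\|^2)$. Neither operation increases the mean absolute error.

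(b) Consider reporting a distribution function $F$ on $[1/2,2]$, with loss
\[
\int_{1/2}^2\{F(x)-1(\sigma^2\le x)\}^2dx
\]
and risk $\mathcal R(\theta,F)$. The Bayes rule for a prior $\pi$ is the posterior distribution function of the variance; denote its Bayes risk by $\mathcal R(\pi)$. A point mass at $\hat\sigma^2$ has loss $|\hat\sigma^2-\sigma^2|$, so $\mathcal R(\pi)\le\delta_n$ for every $\pi$.

Every risk function is continuous on the compact set $\Theta'$. Hence $\mathcal R(\pi)$ is weakly upper semi-continuous and has a maximizer $\pi_0$. For $\theta\in\Theta'$, let $\pi_t$ be the mixture of $\pi_0$ and a point mass at $\theta$, with weights $1-t$ and $t$, and let $F_t$ be its Bayes rule. Then
\[
\mathcal R(\pi_0)\ge\mathcal R(\pi_t)\ge t\,\mathcal R(\theta,F_t)+(1-t)\mathcal R(\pi_0),
\]
so $\mathcal R(\theta,F_t)\le\delta_n$. The model densities are positive, so $F_t\to F_0$ pointwise as $t\to0$. By bounded convergence, $\mathcal R(\theta,F_0)\le\delta_n$. Finally, the loss of $F_0$ is at least
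\[
\eta\,\Pi(v<\sigma^2-\eta\mid X,Y)^2+\eta\,\Pi(v>\sigma^2+\eta\mid X,Y)^2\ge\frac\eta2\,\Pi(|v-\sigma^2|>\eta\mid X,Y)^2,
\]
and Jensen's inequality gives the result. \qed

\subsection*{Proof of Proposition \ref{prop2}}

Let $\mathcal S$ be a uniformly distributed subspace of $\mathbb{R}^p$ of dimension $p_0=\min(p,n-\lceil\sqrt n\rceil)$. Take Lebesgue measure on $\mathcal S$ as the prior for $b$, and $dv/v$ as the prior for $v$. Given $\mathcal S$, the regression of $y_i$ on the projection of $x_i$ onto $\mathcal S$ is a normal linear model with variance
\[
\sigma_{\mathcal S}^2=\sigma^2+\min_{b\in\mathcal S}(\beta-b)^T\Sigma(\beta-b).
\]
Since $c\le1$, we have $\E|\sigma^2_{\mathcal S}-\sigma^2|\le1-p_0/p\to0$. Let ${\rm RSS}$ be the residual sum of squares of this regression. The sampling distribution of ${\rm RSS}/\sigma^2_{\mathcal S}$ and the posterior distribution of ${\rm RSS}/v$ are both $\chi^2_{n-p_0}$, and $n-p_0\to\infty$. This proves consistency.

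Given $v$, the posterior of $Xb$ is $N(PY,vP)$ for an orthogonal projection $P$. As in the proof of Corollary \ref{cor}, the expected posterior probability of $\{\|Xb\|^2>12n,\ v\le3\}$ is at most $1/2$, which gives the second claim. \qed

\end{document}
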